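# Counterfactual Identifiability without Smoothness: A Classification of Reversible Additive Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An additive noise model (ANM) assigns one counterfactual outcome to each individual, but two ANMs with the same observational distribution can assign different ones. Existing classifications of this ambiguity require differentiable mechanisms and smooth noise densities. They do not cover the ReLU networks and the Laplace, exponential and uniform noises used to pretrain counterfactual predictors. We classify the bivariate ANMs that hold in both causal directions, assuming only that mechanisms are continuous and that noise densities are continuous and positive on an interval. They form exactly six explicit families. When one noise density is bounded, continuous and positive on the real line, no assumption is needed on the cause, the other noise, or the measurable mechanisms. The main step is a maximum principle that forces a continuous log-density to be concave or convex. We deduce identifiability of graphs and individual counterfactuals in any number of variables, also for post-nonlinear models. Counterfactuals can remain identifiable when the variables unaffected by treatment are confounded and non-additive.

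## 1 Introduction

Predicting an individual's response to an intervention they did not receive requires a causal model, and observational data may fit several. Han et al. (2026) show that, for fully observed ANMs with continuous mechanisms, each compatible graph determines one counterfactual outcome. The Bayesian counterfactual posterior, which their model CAFE approximates, therefore converges to a finite mixture of point masses. This leaves the question of which distributions are compatible with conflicting ANMs.

The usual approach differentiates the joint log-density. Hoyer et al. (2009) obtain a differential equation that a reversible pair must satisfy. Zhang and Hyvärinen (2009) show that its solutions have Gaussian, log-gamma or logit-beta noise, and Peters et al. (2014) pass from pairs to graphs. These results assume three derivatives and full support. Han et al. accordingly treat their benchmarks by separate arguments about supports, cusps and tails, under an additional faithfulness assumption.

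Smoothness changes the answer. Let $X$ and $U$ be independent centered Laplace variables with scales 2 and 1, and write $z_+=\max(z,0)$. Then
$$Y=X_++U\quad\Longrightarrow\quad X=Y_++W\ \text{ with } W \text{ independent of } Y .$$
Indeed, the joint log-density is $x/2+y-2\max(0,x,y)$ up to a constant. The same data thus support a ReLU effect of $X$ on $Y$ and no effect at all.

Finding all such examples means solving a functional equation in six continuous functions, two of which appear inside two others. The densities may be nowhere differentiable, and the mechanisms may be singular. We show that, apart from two degenerate families, the equation itself forces convexity or concavity, and then smoothness. We make three contributions:

1. We classify all reversible continuous ANMs, with no assumption of differentiability or full support (Section 3.1).
2. We identify mechanisms, graphs and counterfactuals in any number of variables, without faithfulness, whenever no edge appears in the classification (Section 3.2).
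3. We identify counterfactuals in models that are additive only at the treatment and its descendants, where the full graph need not be identifiable (Section 3.3).

## 2 Problem Setup

**Notations.** An ANM $\mathcal M$ on $\mathbf V=(V_1,\dots,V_d)$ consists of a directed acyclic graph and equations
$$V_i=f_i(\mathbf V_{\mathrm{pa}(i)})+U_i$$
with independent noises $U_i$. Its observational distribution is $P_{\mathbf V}$. Constants can be moved freely between $f_i$ and $U_i$.

A law on $\mathbb R$ is *regular* if it has a density that is continuous and positive on an open interval and zero elsewhere. The density may jump or blow up at the endpoints, and no moments are required.

**Assumption 1 (Continuous ANMs).** Each $U_i$ has a regular law, with density $q_i$ and interval $S_i$. Each $f_i$ is continuous on the open set of parent values generated by noise values in $\prod_i S_i$.

The generated states form a connected open set $\Omega\subset\mathbb R^d$. On $\Omega$, the density of $P_{\mathbf V}$ is continuous and positive.

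**Counterfactual prediction.** Given a factual state $\mathbf v$ and a treatment variable $T$, the counterfactual state $\mathbf v^t$ is obtained by setting $T=t$ and keeping all other equations and noise values. The query is *supported* if $\mathbf v,\mathbf v^t\in\Omega$. This means that $t$ is a possible treatment value given the factual parents of $T$.

**Reversible pairs.** A dependent pair $(X,Y)$ is *reversible* if
$$Y=f(X)+U,\quad U\perp X,\qquad\text{and}\qquad X=g(Y)+W,\quad W\perp Y,\tag{1}$$
where both representations are continuous ANMs. Under $\mathrm{do}(X=t)$, the first predicts $y+f(t)-f(x)$ and the second predicts $y$. These are the two possible atoms of the population posterior.

## 3 Main Results

Proofs are in Appendix A. Appendix B describes the earlier work on each family.

### 3.1 Classification of reversible pairs

**Theorem 1 (Classification).**

(a) A pair is reversible if and only if, after separate invertible affine changes of $X$ and $Y$, its density is proportional to an integrable function $e^{ax+by}K(x,y)$ with $K$ in Table 1.

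(b) Suppose only that $X,Y$ are dependent, that (1) holds with Borel $f,g$, and that $U$ has a bounded, continuous, positive density on $\mathbb R$. Then $f$ and $g$ have continuous versions, and the pair is reversible and belongs to rows 1–4.

**Table 1: All reversible pairs.**

| Row | $K(x,y)$ | Mechanism $f(x)$ | Density of $U$, up to a factor |
|---|---|---|---|
| 1 | $\exp(-x^2-y^2+2\rho xy)$ | $\rho x$ | Gaussian |
| 2 | $\exp(-\alpha e^x-\beta e^y-e^{x+y})$ | $-\log(\beta+e^x)$ | $e^{bu-e^u}$ (log-gamma) |
| 3 | $(\alpha+\beta e^x+\gamma e^y+\delta e^{x+y})^{-c}$ | $\log\dfrac{\alpha+\beta e^x}{\gamma+\delta e^x}$ | $e^{bu}(1+e^u)^{-c}$ (logit-beta) |
| 4 | $\exp(-\max\{l,x,y,x+y-h\})$ | $\min\{\max\{x,l\},h\}$ | $e^{bu-u_+}$ (asymmetric Laplace) |
| 5 | $(\chi_1(x)\chi_2(y)-1)^c$ on $\{\chi_1>0,\ \chi_1\chi_2>1\}$ | $\chi_2^{-1}(1/\chi_1(x))$ | $e^{bu}u^c$ (gamma) or $e^{bu}(e^u-1)^c$ (log-beta), $u>0$ |
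| 6 | $1$ on $\{x>x_0,\ y>f(x)\}$ | $f(x)$ | $e^{bu}$, $u>0$ (exponential) |

The parameters are as follows.

- In row 1, $\rho\ne0$.
- In rows 2 and 3, $\alpha,\beta,\gamma,\delta\ge0$. In row 3, also $\alpha\delta\ne\beta\gamma$ and $c>0$.
- In row 4, $-\infty\le l<h\le\infty$, and at least one endpoint is finite.
- In row 5, $c\neq0$, and each $\chi_i(z)$ is either $z$ or $e^z-\alpha_i$ with $\alpha_i\ge0$.
- In row 6, $f$ is any continuous function on $(x_0,\infty)$ that is strictly decreasing on $(x_0,x_1)$ and constant afterwards, where $-\infty\le x_0<x_1\le\infty$.

**Corollary 1 (Exceptional noise laws).** A regular law is the law of $U$ in some reversible pair if and only if it is an affine image of a Gaussian, log-gamma, logit-beta, asymmetric Laplace, gamma or log-beta law.

We call these laws *exceptional*. They include the Gumbel, logistic, symmetric Laplace and exponential laws. No law with bounded support or polynomial tails is exceptional.

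### 3.2 Identifiability in any number of variables

A *slice* of an edge $j\to k$ is the restriction of $f_k$ to an open segment of its domain, possibly unbounded, parallel to the $j$th axis. The edge is *active* if some slice is nonconstant. It is *exceptional* if some slice and the law of $U_k$ are the mechanism and noise of a reversible pair.

A *post-nonlinear* model is a continuous ANM whose variables are observed through unknown continuous, strictly increasing functions.

**Theorem 2 (Graph and counterfactual identifiability).** Let $\mathcal M$ be a continuous ANM whose edges are active and not exceptional.

(a) Let $\mathcal M'$ be a continuous ANM with the same observational distribution. Then each $f_i'-f_i$ is constant on $\Omega$, and the active edges of $\mathcal M'$ are exactly the edges of $\mathcal M$. The two models agree on every supported counterfactual query.

(b) Suppose in addition that no non-root noise of $\mathcal M$ is exceptional. Then any post-nonlinear model built on $\mathcal M$ agrees on every supported query with every post-nonlinear model that has the same observational distribution.

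In (a), the noises of $\mathcal M'$ may be arbitrary if its mechanisms are continuous on the closed parent supports, as Han et al. assume (Lemma 1). Under these conditions their population posterior is a point mass.

### 3.3 Beyond fully observed additive models

Let $D$ consist of $T$ and its descendants. An acyclic structural causal model is *additive below $T$* if $V_i=f_i(\mathbf V_{\mathrm{pa}(i)})+U_i$ with Borel $f_i$ for each $i\in D$, and the noises $(U_i)_{i\in D}$ and the vector $\mathbf V_{D^c}$ are mutually independent. The variables outside $D$ may be discrete, non-additive and confounded with one another.

**Theorem 3 (Counterfactual identifiability without the full graph).** Let $\mathcal M$ be additive below $T$. Suppose each node of $D$ that has a parent has a non-exceptional noise with a bounded, continuous, positive density on $\mathbb R$. Then every model additive below $T$ with the same observational distribution gives the same state $\mathbf v^t$, for $P_{\mathbf V}\otimes P_T$-almost every $(\mathbf v,t)$.

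The competing model may have arbitrary noises and a different set of descendants of $T$. The measure $P_{\mathbf V}\otimes P_T$ is the one from which CAFE draws its training queries.

## 4 Examples

**The CAFE prior.** For the five noise families in this prior, Table 1 says which slices can be exceptional:

- Gaussian noise requires an affine slice.
- Gumbel noise requires an affine or softplus slice.
- Laplace noise requires a ReLU or Hardtanh slice.
- Exponential noise requires a monotone slice.
- Uniform noise admits none.

Here each shape is understood up to affine changes of input and output.

Non-Gaussian ambiguity has positive probability under this prior. Take $T=m(Z)+E_1$ and $Y=n(Z)-\kappa T+E_2$, where $\kappa>0$ and $E_1,E_2$ are exponential with any rates. The variables $N=E_2-\kappa E_1$ and $M=\min(\kappa E_1,E_2)$ are independent (Ferguson, 1964), and
$$Y=n(Z)-\kappa m(Z)+N,\qquad T=m(Z)+\big((-N)_++M\big)/\kappa .$$
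Since $N$ is a function of $(Z,Y)$, this is an ANM in which $T$ does not affect $Y$. For almost all rates, $N$ has a Laplace law that is not symmetric, which the prior never generates. The posterior therefore omits an explanation that fits the data exactly.

**C-Suite.** Theorem 2 covers six of the seven settings in Appendix A.4 of Han et al., without faithfulness or smoothness of competing models. The remaining setting is linear Gaussian.

To see this, note that the Student noise has polynomial tails and the noise $\tanh Z$ is bounded. The softplus-transformed Gaussian noises live on half-lines and have Gaussian tails. None of these is exceptional. Every mechanism with Gaussian noise is nowhere affine in its parent. Every mechanism with Laplace noise is analytic, whereas row 4 has a kink.

**Some continuity is necessary.** Let $f,g:\mathbb R\to\{0,1\}$ be any Borel functions that equal 0 near $-\infty$ and 1 near $+\infty$. Set $\nu=\lambda=0$ on $[0,1)$ and extend them by
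$$\nu(y)-\nu(y-1)=1-2g(y),\qquad \lambda(x)-\lambda(x-1)=1-2f(x).$$
Then $\nu(y)+2f(x)g(y)=\nu(y-f(x))+f(x)$, and symmetrically for $\lambda$. Hence the density proportional to $e^{\lambda(x)+\nu(y)+2f(x)g(y)}$ satisfies (1) with bounded, positive noise densities. Theorem 1(b) thus fails without continuity of the noise density.

## 5 Conclusion

We determined all continuous ANMs that can be reversed, and with them the exact set of regular noise laws that guarantee identifiability for every graph and every continuous mechanism. This gives conditions for counterfactual identifiability that apply to nonsmooth networks, restricted supports and partly non-additive models. We do not describe the full equivalence class of a multivariate model that contains exceptional edges. Singular or discontinuous noise laws with merely continuous mechanisms also remain outside the classification.

### AI use statement

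This paper was written by an AI system. The proofs have not been machine-checked.

## A Proof

### A.1 The observational domain

**Lemma 1.** In a continuous ANM, $\Omega$ is the interior of the support of $P_{\mathbf V}$. Any ANM with the same distribution whose mechanisms are continuous on the closed parent supports is also a continuous ANM.

*Proof.* Number the nodes in a causal order, and let $\Omega_k$ be the projection of $\Omega$ on the first $k$ coordinates. We show by induction that $\Omega_k$ is the interior of its closure. An interior point of $\overline{\Omega_k}$ projects into the interior of $\overline{\Omega_{k-1}}$, which is $\Omega_{k-1}$. The map $v_k\mapsto v_k-f_k$ is a homeomorphism of $\Omega_{k-1}\times\mathbb R$ taking $\Omega_k$ to $\Omega_{k-1}\times S_k$. This gives the induction step.

For the second claim, extend the competing mechanisms continuously to all parent values. The map $\Psi(\mathbf v)=(v_i-f_i'(\mathbf v))_i$ is then a volume-preserving homeomorphism of $\mathbb R^d$. It maps $\Omega$ onto the product of the interiors of the noise supports. These interiors are intervals because $\Omega$ is connected. The joint noise density is continuous and positive on this box and zero outside it. It factorizes by independence, so each noise is regular. ∎

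In particular, observationally equivalent continuous ANMs have the same $\Omega$ and the same density at every point of it.

### A.2 Proof of Theorem 1(a)

**Sufficiency.** In each row, $e^{ax+by}K$ is a continuous positive function of $x$ on an interval, multiplied by the listed noise density evaluated at $y-f(x)$. For row 4, use the identity
$$\max\{l,x,y,x+y-h\}=(y-f(x))_++f(x)+(x-h)_+ .\tag{2}$$
Rows 1–5 are closed under exchanging $x$ and $y$, which gives the reverse model.

In row 6, the horizontal sections are $(g(y),\infty)$, where $g$ inverts $f$ on $(\inf f,\sup f)$ and equals $x_0$ above that range. If $\sup f<\infty$, integrability forces $x_0>-\infty$. So $g$ is continuous, and $X-g(Y)$ is exponential and independent of $Y$.

**Setup for necessity.** Let $A,B,S,S'$ be the intervals of $X,Y,U,W$, and let $\xi,\eta,\nu,\lambda$ be their log-densities. Write $u=y-f(x)$ and $w=x-g(y)$. By Lemma 1,
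$$\Omega=\{x\in A,\ u\in S\}=\{y\in B,\ w\in S'\},\qquad L:=\xi(x)+\nu(u)=\eta(y)+\lambda(w)\ \text{ on }\Omega.\tag{3}$$
Both $f$ and $g$ are nonconstant, since $X$ and $Y$ are dependent. Let $I$ and $J$ be the interiors of their respective ranges. Let $Z\subset S$ and $Z'\subset S'$ be the relatively closed sets of points near which $\nu$ and $\lambda$, respectively, are not affine.

For a rectangle $R=[x_1,x_2]\times[y_1,y_2]\subset\Omega$, put
$$[R]=L(x_1,y_1)+L(x_2,y_2)-L(x_1,y_2)-L(x_2,y_1).$$
With $s_i=f(x_i)$ and $t_i=g(y_i)$, equation (3) gives
$$\begin{aligned}[R]&=\nu(y_1-s_1)+\nu(y_2-s_2)-\nu(y_2-s_1)-\nu(y_1-s_2)\\&=\lambda(x_1-t_1)+\lambda(x_2-t_2)-\lambda(x_1-t_2)-\lambda(x_2-t_1).\end{aligned}\tag{4}$$

**Lemma 2 (No common period).** It is impossible that $A=B=\mathbb R$ and that, for some $\sigma\ne0$ and some $\tau$, $f(x+\sigma)=f(x)+\tau$ and $g(y+\tau)=g(y)+\sigma$ for all $x,y$.

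*Proof.* Translation by $(\sigma,\tau)$ would preserve $u$, $w$ and $\Omega$. By (3), $\xi(x+\sigma)-\xi(x)=\eta(y+\tau)-\eta(y)$ on the connected open set $\Omega$, so both sides are constant. The integrals of $e^\xi$ over consecutive intervals of length $|\sigma|$ then form a two-sided geometric sequence, which is not summable. ∎

**Step 1: $S$ and $S'$ are both $\mathbb R$ or both half-lines.**

If $S=\mathbb R$, then $\Omega=A\times\mathbb R$ and $g(y)+S'=A$ for all $y$. Since $g$ is nonconstant, $S'=A=\mathbb R$. The converse holds by symmetry.

If $S'$ is a half-line, the vertical sections $f(x)+S$ are nested and not all equal. So $S$ is a half-line, and again the converse holds by symmetry.

It remains to exclude two bounded intervals. Normalize them as $S=(-\ell,0)$ and $S'=(0,\ell')$. Then
$$f^{-1}\big((y,y+\ell)\big)=(g(y),g(y)+\ell')\quad\text{whenever the left side is nonempty.}\tag{5}$$
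Suppose $m=\inf f$ is finite. The sets (5) for $y\in(m-\ell,m)$ are nonempty, nested and of equal length, hence equal. So $f$ takes no value in $(m,m+\ell)$, which is impossible for a nonconstant continuous function. The same argument applies to $\sup f$ and to $g$. Thus $f$ and $g$ map onto $\mathbb R$, and $A=B=\mathbb R$.

Each level set of $f$ is an intersection of intervals (5), so it is connected. Hence $f$ is monotone, and after a reflection we take it to be nondecreasing. Now (5) gives $f(g(y))=y$ and $f(g(y)+\ell')=y+\ell$. Therefore $f=g^{-1}$ and $f(x+\ell')=f(x)+\ell$, contradicting Lemma 2.

**Step 2: Monotonicity under full support.**

Suppose $\Omega=\mathbb R^2$. Integrability makes $Z$ and $Z'$ nonempty. Put
$$A^\circ=Z'+J,\qquad B^\circ=Z+I .$$
We claim that $f$ is monotone, strictly so on $A^\circ$, and constant on each component of $\mathbb R\setminus A^\circ$.

Two distinct translates of $e^\nu$ cannot be proportional. Subtracting (3) at $x$ and $x'$ therefore gives
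$$f(x)=f(x')\iff \lambda(x-t)-\lambda(x'-t)\text{ is constant in }t\in J.\tag{6}$$

Suppose $f$ is injective on no neighborhood of $x$. By (6), on each compact subinterval of $x-J$, the function $\lambda(\cdot+\epsilon_n)-\lambda$ is constant for some nonzero $\epsilon_n\to0$. Differentiate in distributions, divide by $\epsilon_n$ and pass to the limit. This gives $\lambda''=0$ on $x-J$, so $x\notin A^\circ$. Hence $f$ is strictly monotone on each component of $A^\circ$. These components have length at least $|J|$, so they are locally finite.

If $x,x'\notin A^\circ$ and $|x-x'|<|J|$, then $\lambda$ is affine on the union of the overlapping intervals $x-J$ and $x'-J$. So $f(x)=f(x')$ by (6).

Finally, suppose $f$ changes direction across a bounded component $[x_-,x_+]$ of $\mathbb R\setminus A^\circ$. Such a component exists only if $J$ is bounded. There are arbitrarily small $\epsilon,\epsilon'>0$ with $f(x_--\epsilon)=f(x_++\epsilon')$. By (6), the nonempty sets
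$$\{t\in J:x_--\epsilon-t\in Z'\}\quad\text{and}\quad\{t\in J:x_++\epsilon'-t\in Z'\}$$
coincide. Since $x_\pm-J$ misses $Z'$, the first lies within $\epsilon$ of $\sup J$ and the second within $\epsilon'$ of $\inf J$. This contradiction proves the claim. The same holds for $g$ and $B^\circ$.

If $f$ is nondecreasing, then $P(X>x,Y>y)\ge P(X>x)P(Y>y)$ for all $x,y$. A nonincreasing $g$ would give the opposite inequality, and hence independence. After reflecting $x$ if necessary, both mechanisms are therefore nondecreasing.

**Step 3: Monotonicity on half-lines, and row 6.**

Normalize $S=(0,\infty)$ and $S'=(-\infty,0)$. Then $\Omega=\{f(x)<y\}=\{x<g(y)\}$ is closed under decreasing $x$ and increasing $y$. So $f$ and $g$ are nondecreasing, $A=(-\infty,\sup J)$ and $B=(\inf I,\infty)$.

Let $x\in J$. Some $y\in B$ has $g(y)\le x$, which gives $f(x)\ge y$ and so $f(x)\in B$. Moreover, $g(f(x))\le x<g(y')$ for every $y'>f(x)$. By continuity, $g(f(x))=x$. Symmetrically, $f(g(y))=y$ on $I$. Thus $f:J\to I$ is a homeomorphism with inverse $g$. By monotonicity, $f$ is constant on $A\setminus J$ and $g$ is constant on $B\setminus I$.

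Suppose $\nu$ is affine. Then $[R]=0$ for all rectangles. Applying (4) near $(w+g(y),y)$ with $y\in I$ shows that $\lambda$ is affine near every $w\in S'$. Both partial derivatives of $L$ are then constant, and reflecting $x$ gives row 6. The same follows if $\lambda$ is affine.

Suppose neither is affine. If $\sup I<\infty$, then $[R]=0$ on $J\times(\sup I,\infty)$, because $g$ is constant there. By (4), $\nu$ would be affine on $(\sup I,\infty)-I=(0,\infty)$. Hence $I=B$, and symmetrically $J=A$. In this case put $A^\circ=A$ and $B^\circ=B$.

**Step 4: Shared level curves, and row 4.**

In all remaining cases, put $\Omega^\circ=\Omega\cap(A^\circ\times B^\circ)$. Near a point of $\Omega^\circ$, both mechanisms are increasing homeomorphisms. Each line of (4) is then minus a general mixed second difference with small positive steps. Consequently:

> **(T)** At a point of $\Omega^\circ$, $\nu$ is affine, strictly concave or strictly convex near $u$ if and only if $\lambda$ has the same property near $w$.

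For $u_0\in Z$, the curve $\Gamma_{u_0}=\{(x,f(x)+u_0):x\in A^\circ\}$ lies in $\Omega^\circ$. By (T), $w\in Z'$ along it. Call $u_0$ *shared* if $w$ is locally constant along $\Gamma_{u_0}$. Define the curves $\Gamma'_{w_0}$ and shared values $w_0\in Z'$ symmetrically. We show that a shared value gives row 4. By symmetry, assume it is $u_0$.

On half-lines, $\Gamma_{u_0}$ is connected, so $g(f(x)+u_0)=x-w_0$ on $A$ for some $w_0<0$. This forces $A=\mathbb R$, then $f(x-w_0)=f(x)+u_0$, and then $B=\mathbb R$. Lemma 2 excludes this case.

Under full support, let $A_1$ be a component of $A^\circ$, and let $w_0$ be the value of $w$ over it. Move constants into $f$ and $g$ so that $u_0=w_0=0$. Then $0\in Z\cap Z'$, so $I\subset B^\circ$ and $J\subset A^\circ$. By Step 2, $f$ maps $A^\circ$ injectively into $I$, and $g$ maps $B^\circ$ injectively into $J$.

Since $g\circ f$ is the identity on $A_1$, we have $A_1\subset J$, and so $A_1=J$. Thus $g$ maps $f(A_1)$ onto $J$. Injectivity gives $B^\circ=f(A_1)=I$, and then $A^\circ=J$. The maps $f:J\to I$ and $g:I\to J$ are mutually inverse.

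We next show that $f$ is affine on $J$. For $x_1,\dots,x_4\in J$, put
$$C(x_1,\dots,x_4)=\lambda(x_1-x_3)+\lambda(x_2-x_4)-\lambda(x_1-x_4)-\lambda(x_2-x_3).$$
This is unchanged by a common translation of the $x_i$. By (4) with $y_1=f(x_3)$ and $y_2=f(x_4)$, it is also unchanged by a common translation of the $f(x_i)$.

If $f$ is not affine, some increment $\Delta(x)=f(x+\sigma)-f(x)$ is nonconstant on $J\cap(J-\sigma)$. Choose a value $\tau$ of $\Delta$, and an endpoint $x_*$ of a component of $\{\Delta\ne\tau\}$ with $\Delta(x_*)=\tau$. The increasing local homeomorphism
$$\gamma(x)=g\big(f(x+\sigma)-\tau\big)$$
preserves $C$ and fixes $x_*$. It has no fixed point in a small open interval $N$ adjacent to $x_*$. So the iterates of $\gamma$ or of $\gamma^{-1}$ send every point of $N$ to $x_*$ in the limit. By continuity, $C=0$ on $N^4$. Then $\lambda$ is affine near 0, contradicting $0\in Z'$.

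After an affine change of variables, $I=J=(l,h)$, and both mechanisms clip their argument to $[l,h]$. Lemma 2 gives $I\ne\mathbb R$. Recall that $Z+I=Z'+I=I$. If $I$ is bounded, this forces $Z=Z'=\{0\}$. If $I$ is a half-line, $Z$ and $Z'$ lie on the same side of 0. In that case $u=-w$ takes every real value on $I\times I$, so (T) gives $Z=-Z'$. Again $Z=Z'=\{0\}$.

Up to constants, $\nu(u)=bu-cu_+$ and $\lambda(w)=aw-c'w_+$, with $c,c'>0$ by integrability. Applying (4) to a square on the diagonal gives $c=c'$, and we rescale to $c=1$. By (2), the function $L-ax-by+\max\{l,x,y,x+y-h\}$ depends only on $x$. By symmetry it depends only on $y$, so it is constant. This is row 4.

**Step 5: A maximum principle.**

Assume from now on that no value is shared. We use the following observation twice. Let $O\subset S$ and $O'\subset S'$ be open sets such that $u\in O\iff w\in O'$ on $\Omega^\circ$. Then no $u_0\in Z$ is a boundary point of $O$. Otherwise, since $u$ is an open map, $w$ would lie in $\partial O'$ along $\Gamma_{u_0}$. That boundary contains no interval, so $u_0$ would be shared.

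First take $O=S\setminus Z$ and $O'=S'\setminus Z'$. This gives $Z=S$, and symmetrically $Z'=S'$. Hence $\Omega^\circ=\Omega$, and both mechanisms are strictly increasing. Each of $u,w$ is nonconstant along every level curve of the other.

Since $\lambda$ is not affine, it differs from one of its chords. Replacing $L$ by $-L$ in this step if necessary, suppose it exceeds that chord somewhere. Let $w_0$ be the largest maximizer of the difference. Then
$$2\lambda(w_0)>\lambda(w_0+\epsilon)+\lambda(w_0-\epsilon)\quad\text{for all small }\epsilon>0 .$$
By (4), $[R]>0$ for every small rectangle whose lower left and upper right corners lie on $\Gamma'_{w_0}$.

We claim that $\nu$ is strictly concave on the interior of the nondegenerate interval $u(\Gamma'_{w_0})$. If not, $\nu$ minus some chord has an interior local minimum at a point $u_0$ of that interval. So, for a suitable slope $\theta$,
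$$n(z):=\nu(u_0+z)-\nu(u_0)-\theta z\ \ge\ 0\quad\text{near }0 .$$
Fix $(x_1,y_1)\in\Gamma'_{w_0}$ with $u=u_0$, and move $(x_2,y_2)$ upward from it along the curve. The quantities $d_1=y_2-y_1$ and $d_2=f(x_2)-f(x_1)$ increase continuously from 0 to small values $d_1^*,d_2^*$. At every position after the start, (4) gives
$$n(d_1-d_2)>n(d_1)+n(-d_2).\tag{7}$$
Let $M$ be the maximum of $n$ on $[-d_2^*,d_1^*]$. At some position after the start, $n(d_1)=M$ or $n(-d_2)=M$. There the right side of (7) is at least $M$, while the left side is at most $M$. This contradiction proves the claim.

Now let $O$ and $O'$ be the sets of points near which $\nu$ and $\lambda$ are strictly concave. By (T) and the observation, $O=S$ and $O'=S'$. Restoring the sign, $\nu$ and $\lambda$ are both strictly concave or both strictly convex.

**Step 6: Smoothness.**

The functions $\nu,\lambda$ are now locally Lipschitz. Their second derivatives are measures of one sign that charge every interval. Work in a box $A_1\times B_1$ with compact closure in $\Omega$. A *bump* is a nonnegative smooth function of compact support and integral one.

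Integrate (3) against $\zeta'(y)\,dy$, where $\zeta$ is a bump in $B_1$:
$$\Phi(f(x))=\int\lambda(x-g(y))\zeta'(y)\,dy+\text{const},\qquad \Phi(s)=\int\nu(y-s)\zeta'(y)\,dy .$$
The function $\Phi$ is smooth, and $\Phi'(s)=\int\zeta(s+u)\,\nu''(du)\ne0$. The right side is locally Lipschitz in $x$, so $f$ is locally Lipschitz. By symmetry, so is $g$.

Next take a bump $\zeta$ in $g(B_1)$ and integrate against $(\zeta\circ g)'(y)\,dy$:
$$\Psi(f^{-1}(s))=\int\nu(y-s)(\zeta\circ g)'(y)\,dy+\text{const},\qquad \Psi(x)=\int\lambda(x-t)\zeta'(t)\,dt .$$
Again $\Psi$ is smooth with nonzero derivative. Suppose $g\in W^{m,\infty}_{\rm loc}$ with $m\ge1$. Since $\nu''$ is a measure, the right side is in $W^{m+1,\infty}_{\rm loc}$, and hence so is $f^{-1}$. The derivative of $f^{-1}$ is locally bounded away from zero, so $f\in W^{m+1,\infty}_{\rm loc}$. By symmetry and induction, $f$ and $g$ are smooth with positive derivatives.

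Applying $\partial_x\partial_y$ to (3) in distributions gives
$$-L_{xy}=\nu''(u)f'(x)=\lambda''(w)g'(y).\tag{8}$$
Since $w$ is nonconstant on each $\Gamma_{u_0}$, that curve contains a point where $f'(x)g'(y)\ne1$. Near this point $(u,w)$ are smooth coordinates. Integrating (8) against a bump in $w$ gives
$$\nu''(u)=\int \frac{g'}{f'}(u,w)\,\zeta(w)\,\lambda''(dw).$$
So $\nu''$ is smooth and nonzero near every $u_0$. The same holds for $\lambda''$.

**Step 7: Rows 1, 2, 3 and 5.**

Put $N=\log|\nu''|$ and $\Lambda=\log|\lambda''|$. By (8),
$$N(u)+\log f'(x)=\Lambda(w)+\log g'(y).$$
Apply $\partial_x\partial_y$ and divide by (8) to obtain $(N''/\nu'')(u)=(\Lambda''/\lambda'')(w)$. The local coordinates of Step 6 show that both sides equal one constant $\kappa$.

On half-lines, $f$ is not affine. Otherwise $B=f(A)$ would force $A=B=\mathbb R$, contrary to Lemma 2. It follows that
$$\nu''\text{ has no finite nonzero limit at }0.\tag{9}$$
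Indeed, letting $y\downarrow f(x)$ in (8) would give $\lambda''(0-)=\nu''(0+)f'(x)^2$ for every $x$.

*Case $\kappa=0$.* Here $\nu''\propto e^{\theta u}$ and $\lambda''\propto e^{\theta'w}$. By (9), the support is full, so $\nu$ and $\lambda$ are concave by integrability. Equation (8) gives $L_{xy}\propto e^{\theta'x+\theta y}$.

If $\theta=\theta'=0$, the Hessian of $L$ is constant, which is row 1. If $\theta\ne0=\theta'$, then $e^{-\theta f}$ is a positive nonconstant affine function on $\mathbb R$, which is impossible. The symmetric case is also impossible.

Otherwise rescale, allowing reflections, so that $\theta=\theta'=1$. Then $L+\delta e^{x+y}$ is a sum of a function of $x$ and a function of $y$, for some $\delta\ne0$. Since $L_{yyy}=L_{yy}$ and $L_{xxx}=L_{xx}$,
$$L=ax+by-\alpha e^x-\beta e^y-\delta e^{x+y}+\text{const}.$$
Concavity in each variable gives $\delta>0$ and $\alpha,\beta\ge0$. A shift makes $\delta=1$. This is row 2.

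*Case $\kappa\ne0$.* Put $c=-2/\kappa$ and $\varphi=|\nu''|^{-1/2}$. Then $\nu-c\log\varphi$ is affine. Differentiating twice shows that $\varphi\varphi''-\varphi'^2$ is a nonzero constant. Differentiating again gives $\varphi''=\omega\varphi$ for a constant $\omega$. Since $\varphi>0$ on an unbounded interval, $\omega\ge0$. The same holds for $\psi=|\lambda''|^{-1/2}$, with a constant $\omega'$. By (8),
$$E:=|L_{xy}|^{-1/2}=\frac{\varphi(u)}{\sqrt{f'(x)}}=\frac{\psi(w)}{\sqrt{g'(y)}} .$$
Therefore $E_{yy}=\omega E$ and $E_{xx}=\omega'E$, and both partial derivatives of $L-c\log E$ are constant.

Rescale so that $\omega,\omega'\in\{0,1/4\}$. Solving the two linear equations on the connected set $\Omega$ gives
$$e^L=e^{ax+by}H^c,\qquad H=\alpha+\beta e_1(x)+\gamma e_2(y)+\delta e_1(x)e_2(y)>0,$$
where each $e_i$ is the identity or the exponential. We have $\alpha\delta\ne\beta\gamma$ because $L_{xy}\ne0$.

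Under full support, $\varphi$ and $\psi$ are positive and nonconstant on $\mathbb R$, so they are not affine. Both $e_i$ are then exponentials. Positivity of $H$ on $\mathbb R^2$ makes its coefficients nonnegative, and integrability gives $c<0$. This is row 3.

On half-lines, (9) gives $\varphi(0+)=0$, so $H$ vanishes on $y=f(x)$. Reflect $x$, which preserves the form of the density. Then $e_2\circ f=m\circ e_1$, where $m$ is a Möbius map taking $e_1(A)=(\alpha_1,\infty)$ decreasingly onto $e_2(B)=(\alpha_2,\infty)$.

If $\alpha_1=-\infty$, then $m$ is affine and $\alpha_2=-\infty$. Both $e_i$ are then the identity and $f$ is affine, which we excluded. So $m$ has its pole at the finite point $\alpha_1$, and $m(z)=\alpha_2+C/(z-\alpha_1)$ with $C>0$. Thus $H$ is a positive multiple of $(e_1(x)-\alpha_1)(e_2(y)-\alpha_2)-C$. Affine changes make $C=1$, and make $\alpha_i=0$ when $e_i$ is the identity. This is row 5. ∎

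### A.3 Proof of Theorem 1(b)

Let $\mu$ be the law of $X$, $q$ the density of $U$, and $\rho_t$ the law of $W+t$. The measures $q(y-f(x))\mu(dx)$ are continuous in $y$ in total variation, by dominated convergence. Their mass $p_Y(y)$ is therefore continuous and positive. For almost every $y$,
$$\rho_{g(y)}(dx)=q(y-f(x))\,\mu(dx)/p_Y(y).\tag{10}$$
If $\rho_{t_n}$ converges weakly to a probability measure, then $t_n$ converges, by tightness and because distinct translates differ. So $g$ has a continuous version for which (10) holds for every $y$. It is nonconstant by dependence.

Choose a compact interval $B_1$ with $g(B_1)=[t_0,t_1]$ and $t_0<t_1$. The map $g:B_1\to[t_0,t_1]$ is a quotient map, so $t\mapsto\rho_t$ is continuous in total variation on $[t_0,t_1]$. The absolutely continuous measures $\epsilon^{-1}\int_{t_0}^{t_0+\epsilon}\rho_t\,dt$ thus converge to $\rho_{t_0}$ in total variation. Hence $W$ has a density $r$, and $X$ has a density $p_X$.

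All $\rho_t$ with $t\in[t_0,t_1]$ are equivalent to $\mu$. So $\{r>0\}$ is invariant under small translations up to null sets, and $r,p_X>0$ almost everywhere. For each $y$ and almost every $x$,
$$r(x-g(y))=H_x(y):=p_X(x)\,q(y-f(x))/p_Y(y).\tag{11}$$

Take a countable dense subset of $\{(y,y')\in B_1^2:g(y)=g(y')\}$. For almost every $x$, the equality $H_x(y)=H_x(y')$ holds on this subset, and by continuity on the whole set. So $H_x=h_x\circ g$ on $B_1$, with $h_x$ continuous and positive. Apply (11) at the smallest preimage of each $t$ and use Fubini's theorem. For almost every $x$, we get $r(x-t)=h_x(t)$ for almost every $t\in[t_0,t_1]$. Thus $r$ has a continuous positive version. For this version and almost every $x$, (11) holds for all $y$.

Since $q$ is bounded, (11) gives $r(w)\le C\,p_X(w+t)$ for every $w$ and almost every $t\in[t_0,t_1]$. Integrating in $t$ shows that $r$ is bounded. We may now repeat the first paragraph with $X$ and $Y$ exchanged. It shows that $f$ has a continuous version and that $p_X$ is continuous and positive. Part (a) applies with $\Omega=\mathbb R^2$. ∎

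### A.4 Proof of Corollary 1

Necessity follows from Table 1. For sufficiency, fix a noise density in the table. The following choices make the joint density integrable.

- In row 1, take $\rho=1/2$.
- In row 2, take $a=\alpha=\beta=1$.
- In row 3, take $a=c/2$ and positive coefficients. Then $K$ is comparable to $(1+e^x)^{-c}(1+e^y)^{-c}$.
- In row 4, take $a=1/2$ and finite $l,h$. Then $-\log K=x_++y_++O(1)$.
- In row 5, take $a=-1$, $\chi_1(x)=x$, and $\chi_2(y)=y$ or $e^y-1$. The marginal is proportional to $x^ce^{-x+b/x}$ or $x^ce^{-x}(1+1/x)^{b+c}$. Integrability of the noise gives $c>-1$, and $b<0$ or $b+c<0$ respectively.
- In row 6, take $X$ exponential and $f(x)=-x$. ∎

### A.5 Proof of Theorem 2

(a) Number the nodes in a causal order of $\mathcal M$. Let $p_k$ be the density of the first $k$ variables on $\Omega_k$. Let $j$ be a sink of $\mathcal M'$, with noise density $r$ on $S'$. A *$j$-segment* of an open set is a maximal segment in it parallel to the $j$th axis. For $k\ge j$, consider the following property.

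> **($\mathrm H_k$)** There is a continuous function $\theta$ on $\Omega_k$, constant on $j$-segments, such that each $j$-segment is $\theta+S'$ and $p_k\propto r(v_j-\theta)$ along it.

This function is unique, because distinct translates of $r$ are not proportional. Property $(\mathrm H_d)$ holds with $\theta=f_j'$. Assume $(\mathrm H_k)$ for some $k>j$. We show that $j\notin\mathrm{pa}(k)$.

Take a $j$-segment $A$ of $\Omega_{k-1}$, with remaining coordinates $z$, and put $f=f_k(\cdot,z)$. The set
$$C=\{(x,y):x\in A,\ y-f(x)\in S_k\}$$
is connected, and its maximal horizontal segments are $j$-segments of $\Omega_k$.

Each horizontal line meets $C$ in at most one segment. To see this, fix $w_*\in S'$ and let $\Gamma$ be the set of points of $C$ where $x-\theta=w_*$. It meets each horizontal segment once. It is connected, being the image of $C$ under $(x,y)\mapsto(\theta+w_*,y)$. It is also locally the graph of a continuous function of $y$. Any two points of $\Gamma$ are therefore joined by an arc along which $y$ is locally injective, hence strictly monotone.

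Thus $C=\{y\in B,\ x-g(y)\in S'\}$ for an interval $B$ and a continuous function $g$. On $C$,
$$p_{k-1}(x,z)\,q_k(y-f(x))=e^{\eta(y)}\,r(x-g(y))$$
with $\eta$ continuous. For almost every $z$, this function has finite integral. After normalization it defines a reversible pair, unless $f$ is constant. Since no edge is exceptional, $f$ is constant for those $z$. By continuity, $f_k$ is locally independent of $v_j$ everywhere. All edges are active, so $j\notin\mathrm{pa}(k)$.

The $j$-segments of $\Omega_k$ now project onto those of $\Omega_{k-1}$, and $p_k\propto p_{k-1}$ along them. So $(\mathrm H_{k-1})$ holds with the same function $\theta$.

Descending to $k=j$ shows that $j$ is a sink of $\mathcal M$ and that $q_j(\cdot-f_j)=r(\cdot-f_j')$. Hence $f_j'-f_j$ is constant on $\Omega$. Delete $j$ from both models and apply induction on $d$.

Activity of an edge $j\to k$ is determined by the function $f_k$ on $\Omega$, so the active edges agree. Also $U_i'=U_i+\text{const}$ as functions on $\Omega$. For a supported query, the state $\mathbf v^t$ of $\mathcal M$ therefore has the same value of $U_i'$ as $\mathbf v$ at every node other than $T$. It is thus the counterfactual state of $\mathcal M'$ as well.

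(b) Use the coordinates in which $\mathcal M$ is additive. The first part of Lemma 1 holds for post-nonlinear models by the same proof, so the domains agree. A sink $j$ of the competitor satisfies $h(V_j)=f_j'(\mathbf V_{-j})+U_j'$ with $h$ continuous and strictly increasing. Let $R$ be the distribution function of $U'_j$.

For almost every $\mathbf v_{-j}$, the conditional distribution function of $V_j$ is $C^1$ with positive derivative on the corresponding section of $\Omega$. It equals $R(h(v_j)-f_j'(\mathbf v_{-j}))$. These sections cover the range of $V_j$, so $h$ is $C^1$ with $h'>0$.

Replace the coordinate $v_j$ by $h(v_j)$. The densities remain continuous and positive, and $(\mathrm H_d)$ holds by continuity. The equations of the nodes $k>j$ remain additive. Their noises are not exceptional unless they are roots, so the argument of (a) shows that $j$ is a sink of $\mathcal M$.

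Let $Q_j$ be the distribution function of $U_j$. Both $Q_j(U_j)$ and $R(U_j')$ equal the conditional distribution function of $V_j$ given the other variables, evaluated at $V_j$. So $U_j'$ is a strictly increasing function of $U_j$ on $\Omega$. Delete $j$, apply induction, and conclude as in (a). ∎

### A.6 Proof of Theorem 3

Order $\mathcal M$ with the variables of $D^c$ first. Let $D'$ consist of $T$ and its descendants in the competitor, and order the competitor with $D'$ last. Its last node $j$ satisfies $V_j=g(\mathbf V_{-j})+U_j'$ with $U'_j\perp\mathbf V_{-j}$.

Go through the nodes $k\in D$ that follow $j$ in $\mathcal M$, starting from the last. Suppose $g$ is almost surely a function of the variables up to $k$ other than $V_j$, as it is initially. Let $\mathbf Z$ consist of the variables before $k$ other than $V_j$.

Conditionally on almost every value of $\mathbf Z$, the pair $(V_j,V_k)$ satisfies (1) with noise $U_k$. The pair is therefore conditionally independent. This is immediate if $k$ has no parent, and otherwise follows from Theorem 1(b). Hence both $f_k$ and $g$ are almost surely functions of $\mathbf Z$, and we can continue to the preceding node.

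At the end, all mechanisms in $D$ have versions that do not involve $V_j$. If $j\notin D$, then $U_j'$ is almost surely a function of $\mathbf V_{D^c}$. If $j\in D$, then $U_j'-U_j$ is a function of the variables before $j$. Both noises are independent of those variables, so the difference is constant.

Delete $j$. The remaining nodes of $D$ are still additive, with the same noises. Repeat until all of $D'$ has been deleted. For each $k\in D\setminus D'$, the final mechanism involves no variable in $D'$. So $V_k$ is almost surely a function of $\mathbf V_{D^c}$ and $\mathbf U_{D\setminus D'}$. Altogether,
$$\mathbf E':=(\mathbf V_{(D')^c},\mathbf U'_{D'\setminus\{T\}})\quad\text{is almost surely a function of}\quad \mathbf E:=(\mathbf V_{D^c},\mathbf U_{D\setminus\{T\}}).$$

Draw $t\sim P_T$ independently of $\mathbf V$, and let $\mathbf V^t$ be the counterfactual state in $\mathcal M$. In the coordinates $(\mathbf E,U_T)$, this operation keeps $\mathbf E$ and replaces $U_T$ by $t-f_T$. The law of $\mathbf V^t$ is absolutely continuous with respect to $P_{\mathbf V}$. Indeed, the two laws are equal if $T$ is a root. Otherwise $P_T$ has a density and $U_T$ has a positive density on $\mathbb R$.

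It follows that $\mathbf E'(\mathbf V^t)=\mathbf E'(\mathbf V)$ almost surely. Together with the treatment value $t$, this characterizes the counterfactual state of the competitor. ∎

## B Related Works

**Identifiability of additive noise models.** When both mechanisms are linear, the Darmois–Skitovich theorem singles out Gaussian noise (Shimizu et al., 2006). The study of densities whose two conditionals are location families goes back to Narumi (1923); see Arnold et al. (1999).

The closest result is Theorem 8 of Zhang and Hyvärinen (2009), which recent work still uses as the reference classification (Prakash et al., 2026). It assumes three times differentiable densities and mechanisms, a noise density positive on $\mathbb R$, and that $\nu''f'$ vanishes only at discrete points. Its cases correspond to rows 1–3, and the full-support part of our Step 7 rederives them. The strategy of conditioning to reduce a graph to pairs, and of removing sinks, is due to Peters et al. (2014).

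**Independence-preserving maps.** Row 5 contains the independence properties of Lukacs (1955) and Matsumoto and Yor (2001). Koudou and Vallois (2012) classified its members whose mechanism is a three times differentiable decreasing bijection of $(0,\infty)$, assuming twice differentiable densities. Row 6 contains the property studied by Ferguson (1964).

Sasada and Uozumi (2022) relate such properties to Yang–Baxter maps. Kondo et al. (2025) construct piecewise linear examples as zero-temperature limits, and row 4 is a limit of row 3 of that kind. We therefore do not claim the individual families as new. The new statement is that the list is complete when both the mechanisms and the densities are unknown and merely continuous.

**Regularity methods.** Integrating a functional equation against test functions to gain derivatives is classical (Járai, 2005). So is the fact, due to Plessner, that a measure whose translates are continuous in total variation is absolutely continuous. The standard regularity theory requires smooth inner functions, whereas ours are the unknown continuous mechanisms. Steps 2–5 supply the monotonicity and convexity that allow the integration argument to start.
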